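\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{alg}{Algorithm}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{E\arabic{assumption}}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\calP}{\mathcal P}
\newcommand{\calR}{\mathcal R}
\newcommand{\xbf}{\mathbf x}
\newcommand{\ybf}{\mathbf y}
\newcommand{\gbf}{\mathbf g}
\newcommand{\vbf}{\mathbf v}
\newcommand{\fbf}{\mathbf f}
\newcommand{\Eh}{\widehat E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{A Sharp Coupling Threshold for Block-Wise Estimation in Nearly-Separable Nonlinear Least Squares}
\author{Claude}
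\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Large localization problems, such as the adjustment of cadastral maps, lead to Nonlinear Least Squares problems whose unknowns split into blocks joined by few residuals. We determine how few these coupling residuals must be for the blocks to be estimated independently with vanishing loss of accuracy. We assume Gaussian noise, a noisy coordinate observation of every point, bounded unknowns, and bounded information per measurement. The measurement functions are otherwise arbitrary, and the noise need not be small. Suppose that, for every $r$, the $n$ points can be split into blocks of at most $r$ points with at most $n\gamma(r)/\sqrt r$ coupling residuals, where $\gamma$ is positive and nondecreasing. We prove that, as the block size grows, independent blocks attain the centralized minimax squared error per point, uniformly over all such problems, if and only if $\liminf_{r\to\infty}\gamma(r)/\sqrt{\log\log r}=0$. For constant $\gamma$, the worst loss with blocks of size $s$ has exact order $(\log\log s)^{-1/2}$. The same holds for the Bayes risk under a product prior. Planar networks of bounded degree lie below the threshold, at every noise level. In contrast, we construct three-dimensional networks of bounded degree in which nearly optimal estimates need data from distances comparable to the diameter.

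\medskip
\noindent Keywords: Nearly separable problems; sparse nonlinear least squares; distributed estimation; minimax risk; localization problems; network adjustment.
\end{abstract}

\section{Introduction}

In network adjustment and sensor network localization, the positions $\xbf=(x_1,\dots,x_n)$ of $n$ points in $\R^d$ are to be recovered from noisy data. We consider data of the form
\begin{equation}\label{model}
y_i=x_i+\sigma g_i,\quad i=1,\dots,n,\qquad z_j=h_j(\xbf)+w_j\zeta_j,\quad j=1,\dots,m,
\end{equation}
where $\sigma,w_j>0$ are known and $g_i\in\R^d$, $\zeta_j\in\R$ are independent standard Gaussians. The $y_i$ are coordinate observations, for instance from an old map. The $z_j$ are measurements such as distances, angles and point-line distances. The associated Nonlinear Least Squares (NLS) problem is
\begin{equation}\label{LS}
\min_{\xbf}\ \frac12\sum_{j=1}^m\Big(\frac{h_j(\xbf)-z_j}{w_j}\Big)^2+\frac1{2\sigma^2}\sum_{i=1}^n\|x_i-y_i\|^2 .
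\end{equation}

Large instances are usually decomposed, see e.g.\ \cite{CKS}. Problem \eqref{LS} is called \emph{nearly separable} \cite{SLM} if the points can be split into blocks so that the set $\Eh$ of residuals involving more than one block is small. Fodor, Jakoveti\'c, Kreji\'c and Malaspina \cite{PILM} use this structure to parallelize the Levenberg-Marquardt method. They prove convergence to a stationary point, and they observe numerically, on planar instances of \eqref{model}, that the computed points localize the network accurately. Their theory does not address this accuracy, and the definition leaves open what ``small'' should mean. The influence of distant data on a local minimizer is known to decay under second-order regularity conditions \cite{SAZ}, but such conditions can fail for non-convex problems with appreciable noise.

We ask how small $\Eh$ must be for workers that never communicate to be as accurate as the best centralized procedure. The benchmark is the minimax mean squared error over all estimators. These include the output of any solver applied to \eqref{LS}, and also its exact global minimizer.

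Our contributions are as follows. We assume that each point lies in a known bounded set and that each measurement carries a bounded amount of information. We require no convexity, smoothness, rigidity or small noise. Suppose that, for every $r$, some partition into blocks of at most $r$ points has $|\Eh|\le n\gamma(r)/\sqrt r$, with $\gamma$ nondecreasing.
\begin{enumerate}[i)]
\item Independent blocks of size $s$ lose at most
$$O\big(\gamma(s)(\log\log s)^{-1/2}+(\log s)^{-1/4}\big)$$
in minimax risk per point, whatever the value of $n$ (Theorem \ref{thm:main}). The same holds for the Bayes risk under a product prior. Planar networks of bounded degree have constant $\gamma$, so blocks of bounded size are nearly optimal there at every noise level (Corollary \ref{cor:planar}).
\item The worst loss tends to zero if and only if $\liminf\gamma(r)/\sqrt{\log\log r}=0$, and for constant $\gamma$ the rate above is attained (Theorem \ref{thm:threshold}). The critical number of coupling residuals per block of $r$ points is therefore $\sqrt{r\log\log r}$.
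\item The planar conclusion is false in three dimensions. There are networks of bounded density, range and degree in $\R^3$ on which every estimator of radius $cn^{1/3}$ loses a constant per point (Theorem \ref{thm:3d}).
\end{enumerate}
These are results on statistical accuracy. The block estimators are minimax or Bayes estimators, which need not minimize the block residuals, and we do not solve \eqref{LS} globally. The lower bounds use parity measurements, not distances or angles.

The closest earlier work is that of El Alaoui and Montanari \cite{EM}. For independent uniform discrete labels on amenable graphs, they prove that local estimators are asymptotically Bayes optimal for \emph{almost every} density of revealed labels. Lemma \ref{lem:area} adapts their information argument to Gaussian observations and to the minimax risk. Results for almost every noise level say nothing about a prescribed one, and they do not distinguish the plane from three-dimensional space. We identify when the exceptional levels disappear, and we need no prior.

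The mechanism behind the upper bound is the rounding of phase transitions by disorder, due to Imry and Ma \cite{IM} and Aizenman and Wehr \cite{AW}. On $\mathbb Z^2$, Chatterjee \cite{Ch} proved a $(\log\log)^{-1/2}$ bound for the random field Ising model, and Dario, Harel and Peled \cite{DHP} proved a $(\log\log)^{-1/4}$ bound on the boundary effect on spatial averages in general spin systems. For product priors and bounded interactions on $\mathbb Z^2$, one can expect to extract a weaker form of the Bayes case of Corollary \ref{cor:planar} from \cite{DHP}. The minimax case is outside that framework, because least favorable priors may have dependence of any range. Our proof averages likelihood ratios over scales, as in lower bounds for adaptive testing \cite{Sp}. The counterexamples combine random binning \cite{SW}, leftover hashing \cite{ILL} and a layout in the manner of Kolmogorov and Barzdin \cite{KB}.

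Section \ref{sec:method} states the assumptions and the method. Section \ref{sec:analysis} contains the accuracy analysis, and Section \ref{sec:sharp} the matching counterexamples.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\xbf_B=(x_i)_{i\in B}$, and $I(\cdot\,;\cdot)$ for mutual information. Logarithms are natural unless a base is shown, and $\lambda(r)=\sqrt{\log\log(r+15)}$.

\section{Independent Block Estimation method}\label{sec:method}

Let $V=\{1,\dots,n\}$. The true position $x_i$ lies in a known nonempty Borel set $X_i\subset\R^d$, and $X=\prod_iX_i$. Each $h_j$ is a Borel function of $\xbf_{S_j}$ for a nonempty set $S_j\subseteq V$. The data belonging to a block $B\subseteq V$ are
$$O_B=\big((y_i)_{i\in B},\ (z_j)_{S_j\subseteq B}\big).$$
For a partition $\calP$ of $V$, let $\Eh(\calP)$ be the set of $j$ such that $S_j$ is not contained in a block. We measure near-separability by the profile
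$$\beta(r)=\min\big\{|\Eh(\calP)|/n\ :\ \text{every block of $\calP$ has at most $r$ points}\big\},\qquad r\in\N .$$

\begin{assumption}\label{E1}
There exists $D\ge1$ such that every $X_i$ has diameter at most $D\sigma$.
\end{assumption}
\begin{assumption}\label{E2}
There exists $\kappa>0$ such that $I(\xbf;z_j)\le\kappa$ for every prior on $X$ and every $j$ with $|S_j|\ge2$.
\end{assumption}
\begin{assumption}\label{E3}
For a given nondecreasing function $\gamma:\N\to(0,\infty)$, we have $\beta(r)\le\gamma(r)/\sqrt r$ for all $r\in\N$.
\end{assumption}

If the values of $h_j$ lie in an interval of length $a$, then $I(\xbf;z_j)\le\frac12\log(1+a^2/(4w_j^2))$. If $h_j$ takes at most two values, then $I(\xbf;z_j)\le\log2$. Thus \ref{E2} covers distances, angles and point-line distances of bounded range. Control points, observed with standard deviation below $\sigma$, are also covered: such an observation is statistically equivalent to $y_i$ together with further measurements having $|S_j|=1$.

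For a prior $\pi$ on $X$, with $\xbf\sim\pi$ independent of the noise, let
$$M_\pi(B)=\E\big\|\xbf_B-\E[\xbf_B\,|\,O_B]\big\|^2 .$$
We treat two settings at once. In the \emph{minimax setting} the risk of a block is
$$\calR(B)=\inf_{\hat\xbf}\ \sup_{\xbf\in X}\ \E_{\xbf}\|\hat\xbf(O_B)-\xbf_B\|^2 ,$$
and $\Gamma$ denotes the set of finitely supported priors on $X$. In the \emph{Bayes setting} a product prior $\pi=\bigotimes_i\pi_i$ is given, $\calR(B)=M_\pi(B)$, and $\Gamma=\{\pi\}$.

\begin{lemma}\label{lem:minimax}
Under Assumption \ref{E1}, in both settings, $\calR(B)=\sup_{\pi\in\Gamma}M_\pi(B)$, and some estimator attains $\calR(B)$.
\end{lemma}
\begin{proof}
Only the minimax setting needs an argument, which is standard. Fan's theorem \cite{Fan} states that $\min_a\sup_bf=\sup_b\min_af$ when $a$ ranges over a compact convex set, $b$ ranges over a convex set, and $f$ is convex and lower semicontinuous in $a$ and concave in $b$. By projection, we may restrict to estimators with values in the closed convex hull of $\prod_{i\in B}X_i$. They form a weakly compact convex subset of $L^2$ of the standard Gaussian measure on the data space. The data have a density, so the risk at each $\xbf$ is norm continuous on this set. It is also convex, hence weakly lower semicontinuous. We apply the theorem to the risk averaged over $\pi\in\Gamma$.
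\end{proof}

\begin{alg}[Independent Block Estimation]\label{alg}\ \\
\textbf{Parameter:} block size $s\in\N$.
\begin{enumerate}[1:]
\item Choose a partition $\calP$ into blocks of at most $s$ points with $|\Eh(\calP)|\le n\gamma(s)/\sqrt s$.
\item Discard the measurements in $\Eh(\calP)$.
\item For every $B\in\calP$, in parallel, apply to $O_B$ an estimator that attains $\calR(B)$.
\end{enumerate}
\end{alg}

Since $X$ is a product, the risk of the algorithm and the optimal centralized risk are
$$\calR(\calP)=\sum_{B\in\calP}\calR(B)\qquad\text{and}\qquad\calR^*=\calR(V)\le\calR(\calP).$$
If we choose a prior in $\Gamma$ for each block of a partition, the product of their marginals on the respective blocks is again in $\Gamma$. Therefore
\begin{equation}\label{dual}
\calR(\calP)=\sup_{\pi\in\Gamma}\sum_{B\in\calP}M_\pi(B).
\end{equation}

\begin{remark}
The workers exchange no data, and each solves a problem with at most $s$ points. For example, in the Bayes setting with $|X_i|\le q$, line 3 is a sum of at most $q^s$ terms per block, so its total cost is linear in $n+m$ for fixed $s$ and $q$. We make no claim of practical efficiency for large $s$.
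\end{remark}

\section{Accuracy Analysis}\label{sec:analysis}

In the proofs we divide positions by $\sigma$, so that $\sigma=1$. This divides all risks by $\sigma^2$. We write $M_\pi(B,t)$, $\calR(\calP,t)$ and $\calR^*(t)$ for the quantities above when the variance of the coordinate observations is divided by $t$ and the measurements $z_j$ are unchanged. They are nonincreasing in $t$, since noise can be added to the data.

\subsection{Most Noise Levels}

We first show that slightly better coordinate observations compensate for the discarded measurements. We use the identity of Guo, Shamai and Verd\'u \cite{GSV}: if $\xbf$ is bounded, $\gbf$ is standard Gaussian and independent of $(\xbf,Z)$, and $\ybf^t=\xbf+t^{-1/2}\gbf$, then
\begin{equation}\label{immse}
\frac{d}{dt}I(\xbf;\ybf^t\,|\,Z)=\frac12\,\E\big\|\xbf-\E[\xbf\,|\,\ybf^t,Z]\big\|^2 .
\end{equation}

\begin{lemma}\label{lem:area}
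Let $\sigma=1$ and let Assumptions \ref{E1} and \ref{E2} hold. For every $\pi\in\Gamma$, every partition $\calP$ and all $t,\eta>0$,
$$\sum_{B\in\calP}M_\pi(B,t+\eta)\le\calR^*(t)+\frac{2\kappa|\Eh(\calP)|}{\eta}.$$
\end{lemma}
\begin{proof}
Draw $\xbf$ from the product $\nu\in\Gamma$ of the block marginals of $\pi$. Let $\widehat Z$ be the measurements in $\Eh(\calP)$, let $Z$ be the others, and put $f(\tau)=I(\xbf;\widehat Z\,|\,\ybf^\tau,Z)$. All observations are independent given $\xbf$, so
$$0\le f(\tau)\le I(\xbf;\widehat Z)\le\sum_{j\in\Eh(\calP)}I(\xbf;z_j)\le\kappa|\Eh(\calP)|.$$
By the chain rule,
$$f(\tau)=I(\xbf;\widehat Z\,|\,Z)+I(\xbf;\ybf^\tau\,|\,Z,\widehat Z)-I(\xbf;\ybf^\tau\,|\,Z).$$
Under $\nu$ the pairs $(\xbf_B,O_B)$ are independent, and each has the same law as under $\pi$. Hence \eqref{immse} gives, for $\tau\in[t,t+\eta]$,
$$-2f'(\tau)=\sum_{B\in\calP}M_\pi(B,\tau)-M_\nu(V,\tau)\ge\sum_{B\in\calP}M_\pi(B,t+\eta)-\calR^*(t).$$
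Integrating over $[t,t+\eta]$ proves the claim.
\end{proof}

\begin{theorem}\label{thm:average}
Under Assumptions \ref{E1} and \ref{E2}, every partition satisfies
$$\int_1^2\frac{\calR(\calP,t)-\calR^*(t)}{n\sigma^2}\,dt\le\sqrt{\frac{8d\kappa|\Eh(\calP)|}{n}}.$$
\end{theorem}
\begin{proof}
The estimator $\ybf^t$ shows that $\calR(\calP,t)\le dn$ for $t\ge1$. Thus replacing $\calR(\calP,t)$ by $\calR(\calP,t+\eta)$ lowers its integral over $[1,2]$ by at most $\eta dn$. By \eqref{dual} and Lemma \ref{lem:area}, the left-hand side is at most $\eta d+2\kappa|\Eh(\calP)|/(n\eta)$. We take the infimum over $\eta>0$.
\end{proof}

So $|\Eh|=o(n)$ suffices at most noise levels. Section \ref{sec:sharp} shows that it does not suffice at a prescribed one.

\subsection{Every Noise Level}

Raising the precision from $1$ to $1+\eta$ on $r$ points changes the noise by about $\eta\sqrt r$ standard deviations. Among the $\log s$ scales below $s$, the actual noise shows fluctuations of order $\sqrt{\log\log s}$ standard deviations by chance. We use these fluctuations in place of the additional precision in Lemma \ref{lem:area}.

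In the next three lemmas $\sigma=t=1$. For $T\subseteq V$ and $\eta>0$ let
$$W_{T,\eta}=(1+\eta)^{d|T|/2}\exp\big(-\eta\|\gbf_T\|^2/2\big).$$
This is the likelihood ratio that changes the precision on $T$ from $1$ to $1+\eta$.

\begin{lemma}\label{lem:ratio}
We have $\E W_{T,\eta}=1$ and $\E[W_{T,\eta}W_{T',\eta'}]\le\exp\big(\eta\eta'd\,|T\cap T'|/2\big)$.
\end{lemma}
\begin{proof}
Both expectations factor over scalar coordinates. A coordinate occurring in one ratio contributes $1$. A coordinate occurring in both contributes
$$\Big(\frac{(1+\eta)(1+\eta')}{1+\eta+\eta'}\Big)^{1/2}\le(1+\eta\eta')^{1/2}\le e^{\eta\eta'/2}.\qedhere$$
\end{proof}

Fix any prior $\pi$ on $X$ and sets $T\subseteq B$. Write $\bar\xbf_T=\E[\xbf_T\,|\,O_B]$, $\xi=\xbf_T-\bar\xbf_T$ and $\Sigma=\Cov(\xbf_T\,|\,O_B)$. The following bound needs no independence in the prior. The identity in its proof is a form of the known formula for the derivative of the minimum mean squared error \cite{PP}.

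\begin{lemma}\label{lem:cov}
Under Assumption \ref{E1}, $\ \E\|\Sigma\|_F^2\le D^2\sqrt d\,|T|^{3/2}$.
\end{lemma}
\begin{proof}
Before normalization, the posterior weight of $\xbf'$ depends on $\ybf_T$ through the factor $\exp\langle\ybf_T,\xbf'_T\rangle$. Hence the Jacobian of $\bar\xbf_T$ with respect to $\ybf_T$ is the bounded matrix $\Sigma$. With $\xbf$ and all other noise fixed, the gradient of $\|\xi\|^2$ with respect to $\gbf_T$ is $-2\Sigma\xi$. Gaussian integration by parts gives
$$\E\big[\|\xi\|^2(\|\gbf_T\|^2-d|T|)\big]=-2\,\E\langle\gbf_T,\Sigma\xi\rangle .$$
Now $\gbf_T=(\ybf_T-\bar\xbf_T)-\xi$. Both $\ybf_T-\bar\xbf_T$ and $\Sigma$ are functions of $O_B$, and $\E[\xi\,|\,O_B]=0$. The right-hand side therefore equals $2\,\E\langle\xi,\Sigma\xi\rangle=2\,\E\|\Sigma\|_F^2$. Since $\|\xi\|^2\le D^2|T|$ and $\Var\|\gbf_T\|^2=2d|T|$, the left-hand side is at most $D^2|T|\sqrt{2d|T|}$.
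\end{proof}

Next we show that the posterior mean for precision $1$ profits from better data without being told about them.

\begin{lemma}\label{lem:transfer}
Under Assumption \ref{E1},
$$\E\big[W_{T,\eta}\|\xbf_T-\bar\xbf_T\|^2\big]\le M_\pi(T,1+\eta)+2D^{3/2}d^{1/8}|T|^{7/8}\sqrt{\Var W_{T,\eta}}\,.$$
\end{lemma}
\begin{proof}
Write $W=W_{T,\eta}$. Let $\hat\xbf$ be the posterior mean of $\xbf_T$ given $O_T$ in the model with precision $1+\eta$, evaluated at the actual data. By the change of measure, $\E[W\|\xbf_T-\hat\xbf\|^2]=M_\pi(T,1+\eta)$.

The vector $\vbf=\bar\xbf_T-\hat\xbf$ is a function of $O_B$ and satisfies $\|\vbf\|^2\le D^2|T|$. Thus $\E\langle\xi,\vbf\rangle=0$ and, by Lemma \ref{lem:cov},
$$\E\langle\xi,\vbf\rangle^2=\E\langle\vbf,\Sigma\vbf\rangle\le D^2|T|\,(\E\|\Sigma\|_F^2)^{1/2}\le D^3d^{1/4}|T|^{7/4}.$$
Since $\xbf_T-\hat\xbf=\xi+\vbf$, we have $\|\xi\|^2\le\|\xbf_T-\hat\xbf\|^2-2\langle\xi,\vbf\rangle$. Multiplying by $W$ and taking expectations,
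$$\E[W\|\xi\|^2]\le M_\pi(T,1+\eta)-2\,\E[(W-1)\langle\xi,\vbf\rangle].$$
The Cauchy-Schwarz inequality completes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{E1}--\ref{E3} hold, let $s\ge16$ and $L=\lfloor\log_4s\rfloor$. In both settings, every partition with $|\Eh(\calP)|\le n\gamma(s)/\sqrt s$, and in particular that of Algorithm \ref{alg}, satisfies
$$0\le\frac{\calR(\calP)-\calR^*}{n\sigma^2}\le\frac{4\sqrt d\,\kappa\,\gamma(s)}{\sqrt{\log L}}+\frac{14\,d^{1/8}D^2}{L^{1/4}}.$$
\end{theorem}
\begin{proof}
For $k=1,\dots,L$, let $\calP_k$ be the common refinement of $\calP$ and a partition attaining $\beta(4^k)$. Its blocks have at most $4^k$ points. Since $4^k\le s$ and $\gamma$ is nondecreasing,
\begin{equation}\label{cut}
|\Eh(\calP_k)|\le2n\gamma(s)2^{-k}.
\end{equation}
Put $\eta_k=2^{-k}\sqrt{(\log L)/d}$. For $T\in\calP_k$ and $T'\in\calP_l$, the number $\theta=2^{-k-l}|T\cap T'|$ is at most $2^{-|k-l|}\le1$. Lemma \ref{lem:ratio} and convexity of the exponential give
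\begin{equation}\label{covW}
\Cov(W_{T,\eta_k},W_{T',\eta_l})\le L^{\theta/2}-1\le\theta\sqrt L .
\end{equation}

Fix $\pi\in\Gamma$. For $i\in B\in\calP$ let $\bar x_i=\E[x_i\,|\,O_B]$. Let $T_k(i)$ be the block of $\calP_k$ containing $i$, and let
$$\overline W_i=\frac1L\sum_{k=1}^LW_{T_k(i),\eta_k}.$$
Then $\E\overline W_i=1$, and \eqref{covW} gives $\Var\overline W_i\le L^{-3/2}\sum_{k,l}2^{-|k-l|}\le3L^{-1/2}$. As $\|x_i-\bar x_i\|\le D$,
\begin{equation}\label{average}
\begin{aligned}
\sum_{B\in\calP}M_\pi(B)&\le\sum_{i=1}^n\E\big[\overline W_i\|x_i-\bar x_i\|^2\big]+2nD^2L^{-1/4}\\
&=\frac1L\sum_{k=1}^L\sum_{T\in\calP_k}\E\big[W_{T,\eta_k}\|\xbf_T-\bar\xbf_T\|^2\big]+2nD^2L^{-1/4}.
\end{aligned}
\end{equation}

Each $T\in\calP_k$ lies in one block of $\calP$, so Lemma \ref{lem:transfer} applies. By \eqref{covW} and $|T|\le4^k$,
$$|T|^{7/8}\sqrt{\Var W_{T,\eta_k}}\le|T|^{11/8}2^{-k}L^{1/4}\le|T|\,2^{-k/4}L^{1/4}.$$
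We sum over $T$ and use Lemma \ref{lem:area} for $\calP_k$, with $t=1$, together with \eqref{cut}:
$$\sum_{T\in\calP_k}\E\big[W_{T,\eta_k}\|\xbf_T-\bar\xbf_T\|^2\big]\le\calR^*+\frac{4n\sqrt d\,\kappa\gamma(s)}{\sqrt{\log L}}+2nD^{3/2}d^{1/8}2^{-k/4}L^{1/4}.$$
Since $\sum_{k\ge1}2^{-k/4}<6$, the average of the last term over $k$ is at most $12nD^{3/2}d^{1/8}L^{-3/4}$. We insert this in \eqref{average} and take the supremum over $\pi$ as in \eqref{dual}.
\end{proof}

We call a network \emph{$\Delta$-local in $\R^p$}, for $\Delta\ge1$, if its points have nominal positions in $\R^p$ such that every half-open axis-parallel unit cube contains at most $\Delta$ of them, the points of each $S_j$ are within distance $\Delta$ of each other, and each point belongs to at most $\Delta$ sets $S_j$. Lines of sight may cross. The \emph{incidence graph} joins point $i$ to measurement $j$ when $i\in S_j$.

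\begin{corollary}\label{cor:planar}
Let Assumptions \ref{E1} and \ref{E2} hold. Suppose that the network is $\Delta$-local in $\R^2$, or that its incidence graph is planar and each point belongs to at most $\Delta$ sets $S_j$. For every $\varepsilon>0$ there is $s=s(\varepsilon,d,D,\kappa,\Delta)$ such that Algorithm \ref{alg} has risk at most $\calR^*+\varepsilon n\sigma^2$, in both settings.
\end{corollary}
\begin{proof}
It suffices to verify \ref{E3} with a constant $\gamma$ depending on $\Delta$. In both cases $m\le\Delta n$.

In the first case, for $r\ge\Delta$, use a uniformly shifted grid of squares of side $\ell=\lfloor\sqrt{r/\Delta}\rfloor$. Each square contains at most $r$ points, and each measurement is cut with probability at most $2\Delta/\ell$. Hence $\beta(r)\le4\Delta^{5/2}/\sqrt r$. For $r<\Delta$ this follows from $\beta(r)\le\Delta$.

In the second case we use \cite{LT}: from a planar graph on $N$ vertices, with nonnegative vertex weights of sum one, one can delete $O(\sqrt{N/a})$ vertices so that each remaining component has weight at most $a$. For $r\le n$, give weight $1/n$ to the points and take $a=r/n$. Let the blocks be the point sets of the components, with the deleted points as singletons. A coupling measurement is deleted or adjacent to a deleted point, so there are $O(\Delta^{3/2}n/\sqrt r)$ of them. For $r>n$ we have $\beta(r)=0$.
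\end{proof}

\section{Sharpness and Counterexamples}\label{sec:sharp}

In all examples $d=\sigma=1$, each $X_i$ consists of two opposite numbers, and each $h_j$ is the product of the signs of the $x_i$, $i\in S_j$. So \ref{E2} holds with $\kappa=\log2$. Changing the signs of some $x_i$, and correspondingly of the data, preserves the model and acts transitively on $X$. The posterior mean under the uniform prior is equivariant and thus has constant risk. It follows that \emph{the minimax risk of every block equals its Bayes risk under the uniform prior}, and we work with this prior. The examples extend to any $d$ by placing $X_i$ on the first axis.

\subsection{A Hierarchy of Parity Checks}

Let $x_i=(-1)^{u_i}$ with independent uniform bits $u_i$. Put
$$\delta=\E\big(x_i-\E[x_i\,|\,y_i]\big)^2>0,\qquad c_k=A\sqrt{8^k\log(k+2)},$$
where $A\ge4$ is an absolute constant chosen below. We define \emph{cells} recursively. Each has data $O$ and a binary \emph{interface} vector $\fbf$. Let $H_k$ be the entropy of $\fbf$ given $O$, in bits, for a cell of level $k$.

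A cell of level $0$, or \emph{leaf}, is one point, with $O=y_i$ and $\fbf=u_i$. A cell of level $k$ has eight independent children of level $k-1$. Let $\vbf$ be the concatenation of their interfaces and $O^-$ the collection of their data. Then
$$O=(O^-,G_k\vbf),\qquad\fbf=F_k\vbf ,$$
where $G_k$ and $F_k$ are Toeplitz matrices over $\mathbb F_2$ with
$$a_k=\max\{0,\lfloor8H_{k-1}-c_k\rfloor\}\qquad\text{and}\qquad b_k=\lfloor2c_k\rfloor$$
rows. We call the entries of $G_k\vbf$ \emph{checks}. From the length of the interface, $H_{k-1}\le2c_{k-1}\le c_k/\sqrt2$. Consequently, for $k\ge1$,
\begin{equation}\label{margins}
a_k\le6c_k,\qquad a_k+b_k\ge8H_{k-1}+\frac{c_k}4,\qquad 7H_{k-1}\ge a_k+\frac{c_k}4\ \text{ if }a_k>0 .
\end{equation}
The second inequality will let us decode the children from the interface of their parent. The third will make the checks useless without that interface.

\begin{lemma}\label{lem:cells}
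The constant $A$ and the matrices $G_k,F_k$ can be chosen so that, for every cell and each of its leaves $i$,
$$\E\big(x_i-\E[x_i\,|\,O]\big)^2\ge\frac{7\delta}8,\qquad\E\big(x_i-\E[x_i\,|\,O,\fbf]\big)^2\le\frac\delta8 .$$
\end{lemma}
\begin{proof}
Suppose the matrices below level $k$ are fixed. Write $H=H_{k-1}$ and $c=c_k$.

\emph{Concentration.} For a child, let $\iota$ be $-\log_2$ of the conditional probability of its true interface given its data, so that $\E\iota=H$. Its checks and interface are linear in its leaf bits. Let $\mathcal C$ be the set of bit patterns with zero checks, and $\mathcal C_0\subseteq\mathcal C$ those that also have zero interface. With the independent standard Gaussians $\tilde g_i=x_ig_i$,
$$\iota=\log_2\sum_{e\in\mathcal C}\exp\Big(-2\sum_{i:\,e_i=1}(1+\tilde g_i)\Big)-\log_2\sum_{e\in\mathcal C_0}\exp\Big(-2\sum_{i:\,e_i=1}(1+\tilde g_i)\Big).$$
Each partial derivative is $2/\log2<3$ times a difference of two probabilities. So the sum of $\iota$ over any set of children is $3\cdot8^{k/2}$-Lipschitz in $\tilde\gbf$. A $\Lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $a$ with probability at most $\exp(-a^2/(2\Lambda^2))$, see \cite{BLM}. Hence this sum deviates from its mean by $c/8$, in a given direction, with probability at most
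$$p_k=(k+2)^{-A^2/1152}.$$
Put $\varepsilon_k=p_k+2^{-c/16}$. Choose $G_k,F_k$ independently and uniformly among Toeplitz matrices. For fixed $\vbf\ne0$, the linear map from their diagonals to $(G_k\vbf,F_k\vbf)$ is onto, so this pair is uniformly distributed.

\emph{Decoding.} Given $(O,\fbf)$, estimate $\vbf$ by a vector of largest probability given $O^-$ among those with the observed images under $G_k$ and $F_k$. Except with probability $p_k$, the true $\vbf$ has conditional probability at least $2^{-8H-c/8}$. It then has at most $2^{8H+c/8}$ competitors, and each has the same images with probability $2^{-a_k-b_k}$. By \eqref{margins}, the error probability averaged over the matrices is at most $p_k+2^{-c/8}\le\varepsilon_k$.

\emph{Masking.} Fix one child. Let $\vbf'$ be $\vbf$ with that child's entries set to zero, and let $O'$ be the data of the other seven children. We bound the total variation distance between $(O',G_k\vbf')$ and $(O',U)$, with $U$ uniform and independent. It is zero if $a_k=0$, so let $a_k>0$.

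Split the law of $\vbf'$ given $O'$ as $P_0+P_1$, where $P_0$ consists of the atoms of mass at most $2^{-a_k-c/8}$. Write $|P|$ for total mass. By \eqref{margins} and concentration, $\E|P_1|\le p_k$. Let $Q$ be the image of $P_0$ under $G_k$. Two distinct vectors have the same image with probability $2^{-a_k}$, so
$$\E_{G_k}\sum_{q\in\mathbb F_2^{a_k}}\big(Q(q)-2^{-a_k}|P_0|\big)^2\le\sum_{\vbf'}P_0(\vbf')^2\le2^{-a_k-c/8}.$$
By the Cauchy-Schwarz inequality, the corresponding $\ell^1$ distance has expectation at most $2^{-c/16}$. The part $P_1$ adds at most $|P_1|$ to the total variation distance, whose average is therefore at most $\varepsilon_k$.

\emph{Conclusion.} Fix $G_k,F_k$ for which the decoding error and the eight total variation distances have sum at most $9\varepsilon_k$. Take $A$ so large that $36\sum_{k\ge1}\varepsilon_k\le\delta/8$.

The pair $(O',G_k\vbf')$ is independent of the fixed child. If $G_k\vbf'$ is replaced by $U$, then $O'$ and the new checks become independent of that child. An estimator with values in $[-1,1]$ has squared error at most $4$. So passing from the child's data to the parent's data lowers the Bayes risk of a leaf by at most $36\varepsilon_k$. Summing over the levels gives the first inequality.

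For the second, decode from the top down. Leaf $i$ is recovered unless the decoder of one of its ancestors fails on the true interface. This has probability at most $9\sum_k\varepsilon_k$, so the risk is at most $\delta/8$.
\end{proof}

\subsection{The Threshold}

\begin{lemma}\label{lem:example}
There is an absolute constant $C_0$ with the following property. For every $s\in\N$ there is a problem with $N\le C_0s^3$ points, $X_i=\{-1,1\}$ and $\beta(r)\le C_0\lambda(r)/\sqrt r$ for all $r$, such that
$$\calR(\calP)-\calR^*\ge\delta N/2$$
for every partition $\calP$ into blocks of at most $s$ points.
\end{lemma}
\begin{proof}
Take a cell of level $L$, with $N=8^L$ leaves. Each of its checks, at any level, and each bit of its top interface is the parity of a set of leaves. For each such nonempty set we introduce a measurement, with noise level $w$. The at most $2c_L$ measurements of the top interface are called \emph{read-outs}.

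For $k<L$, the partition into cells of level $k$ has
$$|\Eh|\le2c_L+\sum_{l=k+1}^L8^{L-l}\,6c_l\le8AN\sum_{l>k}\sqrt{8^{-l}\log(l+2)}=O\Big(N\sqrt{8^{-k}\log(k+2)}\Big).$$
Taking $k=\lfloor\log_8r\rfloor$ gives the bound on $\beta(r)$ for $r<N$. For $r\ge N$ we have $\beta(r)=0$.

As $w\to0$, the signs of the measurements equal the exact parities with probability tending to one. By Lemma \ref{lem:cells} we can fix $w>0$ with $\calR^*\le\delta N/4$.

Let $L=\max\{L_0,\lceil\log_2s\rceil\}$, where $L_0$ is such that $2c_l2^l\le8^l/7$ for all $l\ge L_0$. Then $N=O(s^3)$. At most $2c_Ls\le N/7$ points lie in blocks whose data contain a read-out. The data of any other block are a function of the data $O$ of the top cell and independent noise. Hence $\calR(\calP)\ge\frac67N\cdot\frac78\delta=\frac34\delta N$.
\end{proof}

Fix $d\ge1$, $D\ge2$, $\kappa\ge\log2$ and one of the two settings. The worst loss caused by blocks of size $s$ is
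$$\mathcal L_\gamma(s)=\sup\ \min_{\calP}\ \frac{\calR(\calP)-\calR^*}{n\sigma^2}.$$
The supremum is over all problems, of any size, satisfying Assumptions \ref{E1}--\ref{E3}. The minimum is over partitions into blocks of at most $s$ points.

\begin{theorem}\label{thm:threshold}
The following statements hold in both settings.
\begin{enumerate}[i)]
\item For every positive nondecreasing $\gamma$,
$$\lim_{s\to\infty}\mathcal L_\gamma(s)=0\quad\Longleftrightarrow\quad\liminf_{r\to\infty}\frac{\gamma(r)}{\sqrt{\log\log r}}=0 .$$
\item There are $c,C>0$, depending only on $d,D,\kappa$, such that for every constant $\gamma>0$ and every $s\ge16$,
$$c\min\Big\{1,\frac{\gamma}{\lambda(s)}\Big\}\le\mathcal L_\gamma(s)\le C\min\Big\{1,\frac{\gamma}{\lambda(s)}+\frac1{(\log s)^{1/4}}\Big\}.$$
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bound in $ii)$ follows from Theorem \ref{thm:main} and $\calR(\calP)\le dn\sigma^2$. If the lower limit in $i)$ is zero, Theorem \ref{thm:main} shows that $\mathcal L_\gamma(s)\to0$ along a subsequence. Since $\mathcal L_\gamma$ is nonincreasing, it tends to zero.

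For the lower bounds, let $\rho\in(0,1]$. To the problem of Lemma \ref{lem:example} add points with $X_i=\{-1,1\}$ and no measurements, until $n=\lceil N/\rho\rceil\le2N/\rho$. They contribute equally to $\calR(\calP)$ and $\calR^*$. The new problem has loss at least $\delta\rho/4$ per point for all partitions into blocks of at most $s$ points. Its profile satisfies $\beta(r)\le\rho C_0\lambda(r)/\sqrt r$, and $\beta(r)=0$ for $r\ge N$.

If the lower limit in $i)$ is positive, one $\rho$ satisfies $\rho C_0\lambda(r)\le\gamma(r)$ for all $r$. Then $\mathcal L_\gamma(s)\ge\delta\rho/4$ for all $s$. For $ii)$, take $\rho=\min\{1,\gamma/(C_0\lambda(N))\}$ and note that $\lambda(N)=O(\lambda(s))$.
\end{proof}

\subsection{Three-Dimensional Networks}

The measurements in Lemma \ref{lem:example} may involve many points, which the definition of near-separability allows. We now make them local. An estimator has \emph{radius} $R$ if each $\hat x_i$ is a function of $O_B$, where $B$ is the set of points whose nominal positions are within distance $R$ of that of $i$.

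\begin{theorem}\label{thm:3d}
There are absolute constants $\Delta,c>0$ and, for arbitrarily large $n$, networks that are $\Delta$-local in $\R^3$, have $|S_j|\le3$, and satisfy \ref{E1} and \ref{E2} with $D=2$, $\kappa=\log2$, on which every estimator of radius $cn^{1/3}$ has risk at least $\calR^*+cn\sigma^2$. This holds for the worst-case risk and for the Bayes risk under the uniform prior.
\end{theorem}
\begin{proof}
Take a cell of level $L$, with $N=8^L$ leaves and $L$ large.

\emph{Circuits.} A Toeplitz matrix-vector product is part of a polynomial product. Sch\"onhage's bilinear algorithm \cite{Sch} multiplies polynomials of degree $q$ over $\mathbb F_2$ in $O(q\log q\log\log q)$ operations. Fixing one factor, the map $\vbf\mapsto(G_k\vbf,F_k\vbf)$ is computed by $O(c_k\log^2c_k)$ gates, each adding at most two inputs modulo $2$. After inserting copy gates, each input and each gate feeds at most two gates, and the outputs are distinct gates. Let $\omega_0=1$ and $\omega_k=\lceil C2^{4k/5}\rceil$, with $C\ge1$ so large that the circuit of level $k$ has at most $\omega_k^2$ gates.

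\emph{Layout.} Put $\ell_0=1$ and $\ell_k=2\ell_{k-1}+\omega_k$, so that $\ell_k=O(2^k)$. A cell of level $k$ occupies a cube of $\ell_k^3$ lattice points, with its children in the eight corners. The rest of the cube is its \emph{cross}, a union of three slabs of thickness $\omega_k$. Their intersection is its \emph{core}. A leaf is a single lattice point, which serves as its cross, core and output. Crosses of different cells are disjoint.

Place the gates of the cell at distinct points $(a,b,a+b\bmod\omega_k)$ of its core, so that each axis-parallel line contains at most one. Slide the core of each child along the first axis into the slab orthogonal to that axis. Then slide it inside this slab, along the other two axes, into the parent's core. The child's outputs trace wires that stay in the crosses of the child and the parent. During each slide, different wires use different lines.

Each vertical line of the core now holds at most nine gates or wire ends. Route a connection of the circuit from column $(a,b)$ to column $(a',b')$ vertically to a height $h$, then to $(a',b,h)$, then to $(a',b',h)$, and vertically to its target. A connection shares its value of $b$, or of $a'$, with $O(\omega_k)$ others. Color the connections greedily with $O(\omega_k)$ integers so that such pairs get different colors, and let $h$ be the color modulo $\omega_k$. Every line of the core then carries $O(1)$ connections.

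The cross of a cell is used only by its own circuit, the wires from its children and the wires to its parent. So each lattice point is used $O(1)$ times. Replace every wire by a chain of copy gates, one per lattice point. There are now $n=O(N)$ leaves and gates, and the inputs of each gate are within distance one of it.

\emph{Measurements.} Give each gate $p$ an unknown $x_p=\theta(-1)^{u_p}$, with $\theta\in(0,1)$. Measure the product of the signs of $x_p$ and of its inputs. If $p$ outputs a check or a bit of the top interface, also measure the sign of $x_p$. The latter measurements of the top interface are again called read-outs. All measurements have noise level $w$. The network is $\Delta$-local for an absolute $\Delta$.

Let $u'_p$ be the sum modulo $2$ of $u_p$ and the bits of its inputs. The change of variables from $(u_p)$ to $(u'_p)$ is triangular, so the $u'_p$ are uniform and independent of the leaves. Each $u_p$ is the parity of leaves computed by gate $p$, plus a function of the $u'$. Consider the ideal experiment in which the measurements are exact and the coordinate observations of the gates are pure noise. For estimating leaves, its data are equivalent to $O$ without the read-outs, and to $(O,\fbf)$ with them.

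For fixed $L$, let $\theta,w\to0$. Decoding from the signs of the measurements, and estimating the gates by zero, gives $\calR^*\le\delta N/8+o(1)$ by Lemma \ref{lem:cells}. Replacing the coordinate observations of the gates by pure noise changes the joint law by at most $n\theta$ in total variation, and exact measurements can only help. So any estimator of a leaf that uses no read-out has Bayes risk at least $7\delta/8-4n\theta$.

All read-outs lie in the top core. For $R=2^L/5$ and large $L$, at most $(\omega_L+2R)^3\le N/7$ leaves are within distance $R$ of it. An estimator of radius $R$ thus has Bayes risk, and hence worst-case risk, at least $3\delta N/4-o(1)$. For small $\theta$ and $w$ this exceeds $\calR^*$ by at least $\delta N/2$. Since $R=N^{1/3}/5$ and $n=O(N)$, the theorem follows.
\end{proof}

\begin{remark}
Shifted grids give $\beta(r)=O(r^{-1/3})$ for these networks. They are therefore nearly separable, and by Theorem \ref{thm:average} large blocks are nearly optimal at most noise levels. The level $\sigma=1$ is exceptional. The parameters $\theta$ and $w$ depend on $n$, while the constants $D,\kappa,\Delta$ on which Corollary \ref{cor:planar} depends do not.
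\end{remark}

\section{Conclusion}

We studied the accuracy lost by discarding the coupling residuals of a nearly separable NLS problem with Gaussian noise, coordinate observations, bounded unknowns and bounded information per measurement. A vanishing fraction of coupling residuals suffices at most noise levels. For a guarantee at every noise level, the sharp threshold is $\sqrt{r\log\log r}$ coupling residuals per block of $r$ points, both in minimax risk and in Bayes risk under product priors. Planar networks of bounded degree are below it, and three-dimensional networks can fail.

The worst-case block size is doubly exponential in $\varepsilon^{-2}$ for a loss of $\varepsilon$ per point. This is unavoidable under Assumption \ref{E3} with constant $\gamma$, but we do not claim that it is optimal for planar networks. Our lower bounds concern independent blocks and estimators of limited radius. They do not cover protocols in which a master relays messages between distant workers.

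\end{document}
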